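# On the Number of Retraining Stages Needed to Replace Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training regenerates its perturbations at every step, which makes it costly to run and hard to analyze. Wang, Pan and Wang recently studied its effect on distribution robustness through a two-stage proxy that fits a classifier, attacks it, and refits on the perturbed data. We ask how many such stages are needed when each stage returns the unrestricted Bayes-optimal predictor. The answer is polynomial in the dimension $d$, for both $\ell_2$ and $\ell_\infty$ perturbations.

For attacks that select perturbations by the outputs of earlier models, the number of stages is $\Theta(d/\log(1/\delta))$, where $\delta\in[e^{-cd},1/d]$ bounds the optimal robust error. For arbitrary attacks and learners that look at most $R$ attack radii away, $d^{\Omega(1/\log R)}$ stages are necessary. With fewer stages, there is a dataset on which adversarial training has robust accuracy near $1$ and misclassifies almost all of a minority group, while the proxy has robust accuracy at most about $1/2$ and shows no disadvantage for that group. The proof realizes a lower-bound graph from distributed computing as a point set in low dimension, using the local testability of Reed–Muller codes.

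## 1 Introduction

A deployed classifier should withstand both small worst-case perturbations and changes in the proportions of its subpopulations. Adversarial training [3, 4] addresses the first requirement. The second is threatened by spurious attributes, which agree with the label on a majority of the data and disagree with it on minority groups [5]. The two requirements interact, because adversarial training can increase reliance on such attributes [2].

To study this interaction, Wang, Pan and Wang [1] replace adversarial training by two rounds of ordinary training with one attack in between. Their proxy agrees with adversarial training in experiments on two-dimensional Gaussian data, and they leave the theory of multiple perturbing steps open. If such agreement were general, a few calls to a standard learner would suffice both to obtain a robust model and to predict its effect on minority groups.

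We show that no short proxy has this property in general, even with infinite data and exact optimization at every stage. The obstruction is that robustness forces a choice between nearby examples with opposite labels. The right choice protects the larger population, and minority groups of total mass $1/d$ can conceal which population is larger for polynomially many stages.

- We determine the number of stages, up to a constant factor, for loss-driven attacks. These include exact worst-case attacks, softmax attacks, attacks on ensembles, and accumulation of earlier data (Theorem 4).
- We prove a polynomial lower bound for every attack, learner and output rule of bounded reach. Below this bound, the proxy misses an almost total loss of accuracy on a minority group (Theorem 7).
- As a consequence, any rule with nontrivial worst-case robustness must consult data $\exp(\Omega(\sqrt{\log d}))$ attack radii away from the point it classifies (Corollary 8). The standard Bayes rule needs only an infinitesimal neighborhood.

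## 2 Related Work

**Adversarial training by repeated standard training.** Duality results describe the optimal robust error as the Bayes error of a worst-case perturbed distribution [9, 10]. They do not say how many attacks are needed to find that distribution. Feige, Mansour and Schapire [6] combine multiplicative weights with a standard learner for finite perturbation sets, and they relate robust prediction to local algorithms for vertex cover. Our upper bound adapts their method.

Montasser, Hanneke and Srebro [7] show that $\Omega(\log|\mathcal U|)$ calls to a black-box learner can be necessary. Both their perturbation sets $\mathcal U$ and their learner are chosen for the lower bound. Charles et al. [8] show that one particular retraining scheme can be exponentially slow when its learner returns worst-case linear separators. Our lower bounds concern ordinary norm balls, and in Theorem 7 the designer of the proxy chooses both the attack and the learner. Local methods such as nearest neighbors are known to become robust on well-separated data [11]. Our examples are well separated after deleting a $1/d$ fraction of the mass.

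**Locality and embeddings.** Our combinatorial starting point is a variant of the cluster trees of Kuhn, Moscibroda and Wattenhofer [12, 13]. Their argument hides information from an algorithm that sees a graph, whereas a learner also sees coordinates. Homology covers give graphs of large girth with good embeddings [14, 15], but their exponential size would yield only a polylogarithmic bound here.

We shrink these covers using the Reed–Muller testing theorem [16]. This builds on the use of that theorem for Cayley graphs in [17, 18], and on the enforcement of polynomial constraints in the low-degree long code [19]. The new step is a small cover of an irregular graph whose local geometry is exactly that of a tree (Lemma 6).

## 3 Distribution Robustness under Multi-stage Proxies

### 3.1 Overview

We construct a graph whose edges join conflicting examples. Almost all vertices belong to one majority group, and each of them is adjacent to a member of a much smaller group. The two groups look identical for $k$ steps of exploration. We then place the graph in $\mathbb R^d$ so that one stage reveals only a bounded number of steps. The main difficulty is to keep $d$ polynomial in $k$ while ensuring that the coordinates reveal nothing more.

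All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants.

### 3.2 Data Modeling

Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$, with $d\ge3$. Fix the $\ell_2$ or the $\ell_\infty$ norm, write $B(x,\rho)$ for its closed balls, and scale the attack budget to $1$. For a Borel classifier $h$, define

$$\mathrm{Rob}_\rho(h)=P\big(h(z)=y\text{ for all }z\in B(x,\rho)\big),\qquad \delta^*=1-\sup_h\mathrm{Rob}_1(h).$$

By *adversarial training* we mean any maximizer of $\mathrm{Rob}_1$. We evaluate proxies at the smaller radius $0.9$, which only favors them. The clean accuracy on a group $G$ is denoted $\mathrm{Acc}_G(h)$.

We call $P$ **$\delta$-skewed** if:

- it is uniform on finitely many distinct inputs, with balanced classes;
- every input satisfies $|x_1|\ge2$;
- for some $s\in\{\pm1\}$, the attribute $a(x)=s\operatorname{sign}(x_1)$ agrees with the label with probability at least $1-\delta$.

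On such data, the standard Bayes classifier is perfect on every group. The classifier $a$ shows that $\delta^*\le\delta$.

### 3.3 Multi-stage Proxy for Adversarial Training

A **$T$-stage proxy of reach $R$** builds models $f_1,\dots,f_T$. Write $F_t=(f_1,\dots,f_t)$. Stage $t$ has two steps.

1. *Attack.* Each example $(x,y)$ is replaced by a finite measure on $B(x,R)\times\{\pm1\}$. This measure is any function of $(x,y)$ and of $F_{t-1}$ restricted to $B(x,R)$. Averaging over $P$ gives the perturbed data $P_t$.
2. *Retrain.* The value $f_t(z)$ is any function of $z$ and of $P_t$ restricted to $B(z,R)$.

The output $h(z)$ is any function of $z$ and of $F_T$ restricted to $B(z,R)$. All rules are measurable and may depend on $t$ and $d$. If they use a shared random seed, our lower bounds hold in expectation over it.

Attacks may therefore use gradients, exhaustive search, enlarged budgets, reweighting and relabeling. Learners include all kernel smoothers supported within distance $R$, as well as the *Bayes learner*

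$$f_t(z)=\lim_{\rho\to0}P_t\big(y=1\mid x\in B(z,\rho)\big),$$

which we set to $1/2$ where it is undefined. By the differentiation theorem, this is a version of $P_t(y=1\mid x=z)$. The scheme of [1], run with the Bayes learner, has $T=2$ and $R=1$. Section 3.6 treats the linear learner used in [1].

A proxy is **loss-driven** if it uses the Bayes learner, its output $h(z)$ uses $F_T$ only on $B(z,0.1)$, and its attacks have the following form. The label is kept, and the perturbed input has density

$$z\mapsto g_t\big(y,F_{t-1}(z),\nu\big)$$

with respect to the uniform distribution on $B(x,1)$. Here $g_t$ is arbitrary and $\nu$ is the law of $F_{t-1}$ under that uniform distribution. Any remaining probability stays at $x$.

This class contains best-of-$m$ random search, softmax sampling, and exact loss maximization that ignores null sets and breaks ties uniformly. It is closed under mixing with clean data and with data from earlier stages.

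### 3.4 Number of Stages under Loss-Driven Attacks

Consider the following loss-driven proxy with parameter $\lambda>0$. Let $h_t$ be the classifier obtained by thresholding $f_t$ at $1/2$. At stage $t$, sample $z\in B(x,1)$ with density proportional to

$$\exp\big(\lambda\,\#\{u<t:h_u(z)\ne y\}\big).$$

Let $q(z)$ be the average of $\mathbf 1[h_t(z')=1]$ over $t\le T$ and $z'\in B(z,0.1)$. Output $+1$ when $q(z)>\tau$.

**Proposition 1 (Linearly many stages suffice).** *For every $P$, a uniformly random threshold $\tau\in[0,1]$ gives*

$$1-\mathbb E\,\mathrm{Rob}_{0.9}(h)\le\frac{e^\lambda-1}{\lambda}\,\delta^*+\frac{d\log10}{\lambda T}.$$

*For $\tau=1/2$, the error is at most twice this bound.*

In particular, for $0<\gamma\le1$, taking $\lambda=\gamma$ and $T\ge5d/\gamma^2$ gives expected robust error at most $\delta^*+\gamma$.

For the lower bounds, fix integers $k\ge1$ and $\beta\ge4$. Define weights by

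$$\omega_k=1,\qquad \omega_{i-1}=\beta\omega_i-\sum_{j=i}^k\omega_j\quad(1\le i\le k).\tag{1}$$

The vertices of the graph $H$ are the words $\xi=(\xi_0,\dots,\xi_k)$ over $\{*,1,\dots,\beta\}$ with no two consecutive stars. Let $S(\xi)$ be the set of starred positions. The *level* of $\xi$ is $\min S(\xi)$, or $k+2$ if there is no star. For each $0\le i\le\mathrm{level}(\xi)-2$, an edge of weight $\omega_i$ joins $\xi$ to the word obtained by starring position $i$.

We also view an edge of weight $\omega_i$ as $\omega_i$ parallel edges. A *cover* of $H$ is a graph with a homomorphism to $H$ that is bijective on the edges at each vertex. Vertices of a cover inherit star sets. Finally, put

$$\pi_t(\xi)=S(\xi)\cap\{0,\dots,t-1\}.$$

**Lemma 2 (Hidden majority).** *The weights are integers in $[1,\beta^k]$, and:*

*(a) In every finite cover of $H$, at least a $1-(k+1)/\beta$ fraction of the vertices have no star.*

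*(b) For $0\le t<k$, the total weight from $\xi$ to neighbors with any given value of $\pi_t$ depends only on $\pi_{t+1}(\xi)$.*

*(c) In a cover of girth greater than $2k+1$, the radius-$k$ ball around $v$, as a rooted tree, depends only on $\pi_k(v)$.*

The star sets $\emptyset$ and $\{k\}$ occur at adjacent vertices and have the same $\pi_k$. They will be the majority group and the hidden minority group.

Given points $X(v)\in\mathbb R^{d-1}$ indexed by a finite cover, an offset $D\ge2$ and a sign $s$, let $P^s$ be uniform on the examples

$$x=(\theta D,X(v)),\qquad y=\theta s(-1)^{|S(v)|},\qquad \theta\in\{\pm1\}.\tag{2}$$

If the points are distinct, $P^s$ is $(k+1)/\beta$-skewed. For loss-driven attacks, it is enough to realize the weights as volumes.

**Lemma 3 (Weights as overlaps).** *If $k\log\beta\le cd$, the vertices of $H$ can be placed in $\mathbb R^{d-1}\subset\mathbb R^d$ as follows. Nonadjacent vertices are more than $2$ apart, and adjacent vertices are at a distance in $(1,1.8)$. The unit balls at the ends of an edge of weight $\omega_i$ overlap in volume $\kappa\omega_i$, for a common $\kappa>0$.*

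**Theorem 4 (Tight bound for loss-driven proxies).** *Let $0<\delta\le1/d$ and $1\le T\le cd/\log(1/\delta)$. Every loss-driven $T$-stage proxy has*

$$\mathrm{Rob}_{0.9}(h)\le\frac{1+\delta}{2}$$

*on some $\delta$-skewed distribution. Consequently, for large $d$ and $e^{-cd}\le\delta\le1/d$, the least number of loss-driven stages that guarantees $\mathrm{Rob}_{0.9}\ge0.99$ whenever $\delta^*\le\delta$ is*

$$\Theta\big(d/\log(1/\delta)\big).$$

### 3.5 Number of Stages under Arbitrary Attacks

A general attack can inspect the shapes of the overlaps in Lemma 3, and a learner of larger reach can see nonadjacent points. We need a point set whose entire local geometry is uninformative. The first step is a cover with a short algebraic description.

**Lemma 5 (Algebraic cover).** *For $k\ge2$, the graph $H$ has a finite cover $H_1$ of girth greater than $2k+1$ whose edges are encoded by distinct points $p_e\in\mathbb F_2^M$, with $2k\le M\le(k\log\beta)^C$, such that:*

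*(a) The set of all $p_e$ is the common zero set of some polynomials of degree at most $2$.*

*(b) Any $2k$ of the points are affinely independent.*

*(c) Vertices have distinct binary names of equal length, and the names of the ends of $e$ occupy two fixed blocks of $p_e$.*

The next lemma is the core of the argument. The degrees in $H$ are exponential in $k$, yet for fixed $J$ the logarithm of the number of vertices stays polynomial in $k$.

**Lemma 6 (Small cover with exact local geometry).** *There is an absolute constant $c_0\in(0,1]$ with the following property. For $2\le J\le k$, the graph $H$ has a finite cover $H_2$ of girth greater than $2k+1$ with*

$$\log|V(H_2)|\le(k\log\beta)^{C\log J},$$

*together with a number $\varrho\in(0,1)$ and unit vectors $\psi(v)$ in a Hilbert space, such that:*

*(a) If $v,w$ are joined by a path of length $t\le2k$, then $\langle\psi(v),\psi(w)\rangle=\varrho^t$.*

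*(b) If $v,w$ are at graph distance greater than $J$, then $1-\langle\psi(v),\psi(w)\rangle\ge c_0J(1-\varrho)$.*

We now apply a Gaussian projection. By (a), isomorphic neighborhoods become point clouds with exactly the same law. By (b), points that are far apart in the graph remain out of each other's reach.

**Theorem 7 (Short proxies miss the tradeoff).** *Let $R\ge2$ and $T\ge1$ satisfy*

$$(RT\log d)^{C\log R}\le d.$$

*For every $T$-stage proxy of reach $R$, there is a $1/d$-skewed distribution with a group $G_{\rm maj}\subseteq\{y=a\}$ of mass at least $1-1/d$ and a nonempty group $G_{\rm min}\subseteq\{y\ne a\}$ such that:*

*(a) Every adversarially trained classifier $h^*$ satisfies*

$$\mathrm{Rob}_1(h^*)\ge1-\frac1d,\qquad \mathrm{Acc}_{G_{\rm maj}}(h^*)\ge1-\frac2d,\qquad \mathrm{Acc}_{G_{\rm min}}(h^*)\le\frac3d.$$

*(b) The output $h$ of the proxy satisfies*

$$\mathrm{Rob}_{0.9}(h)\le\frac12+\frac2d,\qquad \mathrm{Acc}_{G_{\rm min}}(h)\ge\mathrm{Acc}_{G_{\rm maj}}(h)-\frac1d.$$

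**Corollary 8 (Stages and nonlocality).** *Suppose a method attains $\mathrm{Rob}_{0.9}\ge0.51$ on every $1/d$-skewed distribution.*

*(a) If it is a proxy of fixed reach $R\ge2$, then it has at least $d^{c/\log R}$ stages for all large $d$.*

*(b) If its prediction at $z$ depends only on $z$ and on $P$ restricted to $B(z,R)$, then $R\ge\exp(c\sqrt{\log d})$ for all large $d$.*

In practice, a proxy is tuned using global statistics such as validation accuracy. Selecting among finitely many settings does not avoid the bound.

**Corollary 9 (Global tuning).** *For every finite family of $T$-stage proxies of reach $R$ as in Theorem 7, there is one distribution with $\delta^*\le1/d$ on which every member has $\mathrm{Rob}_{0.9}\le1/2+2/d$.*

**Implication (Distribution robustness under a proxy).** In Theorem 7, standard training is perfect on both groups, and adversarial training opens an accuracy gap of almost $1$. The proxy reports a gap of at most $1/d$. The absence of a tradeoff under a short proxy therefore does not, without further assumptions, imply its absence under adversarial training.

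### 3.6 Bayes-Optimal Linear Classifier on Perturbed Data

The learner in [1] returns the most accurate classifier of the form $\operatorname{sign}(w^\top x)$, and so does not have bounded reach. Iterating that scheme is nevertheless slow, even on Gaussian data. This complementary observation adapts the classical tridiagonal example from convex optimization [21].

**Proposition 10 (Linear learner).** *Consider $\ell_2$ attacks. Suppose stage $t$ fits the Bayes-optimal linear classifier $w_t$ to any mixture of shifts $x\mapsto x-y\Delta$, with $\|\Delta\|_2\le1$ and $\Delta\in\operatorname{span}(w_1,\dots,w_{t-1})$. There is a model $x\mid y\sim\mathcal N(y\mu,\Sigma)$ with $\delta^*\le1/d$ for which every $w_t$ with $t\le d/5$ has $\mathrm{Rob}_{0.9}\le1/2$.*

## 4 Discussion

With a Bayes-optimal learner, polynomially many rounds of attack and retraining are necessary and sufficient to replace adversarial training. The lower bounds hold with unlimited data and computation. They arise because each stage passes information only between nearby examples, while the robust decision depends on population sizes that are visible only from far away.

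**Broader Impact.** A cheap surrogate can understate the harm that adversarial training does to a small group. Group accuracies should be measured on the robust model itself.

**Limitations.** For arbitrary attacks, the exponent in Corollary 8 is small, and the true order between $d^{\Omega(1)}$ and $O(d)$ remains open. Theorem 7 does not cover learners that share parameters across distant inputs, such as neural networks, and its distributions are specially constructed. Proposition 1 counts stages and does not bound the cost of sampling an attack. None of these results contradicts the two-dimensional experiments of [1].

## A Appendix

### A.1 Proof of Proposition 1

Let $\ell_t(x,y)$ be the probability that $h_t$ misclassifies the stage-$t$ perturbation of $(x,y)$. The error of any classifier on $P_t$ is at most its robust error on $P$. Since $h_t$ is Bayes-optimal for $P_t$, we have $\mathbb E\ell_t\le\delta^*$.

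Fix $(x,y)$, and let $W_t$ be the average of $\exp(\lambda\#\{u\le t:h_u(z)\ne y\})$ over $B(x,1)$. Then $W_0=1$ and $W_t=W_{t-1}(1+(e^\lambda-1)\ell_t)$. Hence

$$\log W_T\le(e^\lambda-1)\sum_t\ell_t.$$

Put $m_{+1}=1-q$ and $m_{-1}=q$. For $z\in B(x,0.9)$, the ball $B(z,0.1)$ occupies a $10^{-d}$ fraction of $B(x,1)$. Jensen's inequality gives $W_T\ge10^{-d}e^{\lambda Tm_y(z)}$. Therefore

$$\mathbb E\sup_{z\in B(x,0.9)}m_y(z)\le\frac{e^\lambda-1}{\lambda}\delta^*+\frac{d\log10}{\lambda T}.$$

For uniform $\tau$, the probability of a robust error at $(x,y)$ equals this supremum. For $\tau=1/2$, a robust error forces the supremum to be at least $1/2$. ∎

### A.2 Proof of Lemma 2

If $\sum_{j\ge i}\omega_j\le2\omega_i$, then (1) gives $2\omega_i\le\omega_{i-1}\le\beta\omega_i$, and so $\sum_{j\ge i-1}\omega_j\le2\omega_{i-1}$. Downward induction proves the bounds on the weights.

(a) Every word is connected to a star-free word by removing stars in increasing order. Star-free words are connected to one another through words with one star. Thus $H$ is connected, and the fibers of a finite cover have equal size. The star-free fraction is at least $(\beta/(\beta+1))^{k+1}\ge1-(k+1)/\beta$.

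(b) A word with star set $S$ and level $j$ has:

- weight $\omega_i$ to star set $S\cup\{i\}$, for each $i\le j-2$;
- total weight $\beta\omega_j$ to star set $S\setminus\{j\}$, if $S\ne\emptyset$.

If $\pi_{t+1}(\xi)\ne\emptyset$, then $j=\min\pi_{t+1}(\xi)$, and the claim follows from this list.

Otherwise $j\ge t+1$. The weight to neighbors with $\pi_t=\{i\}$ is then $\omega_i$ for every $i<t$, and all other neighbors have $\pi_t=\emptyset$. By (1), every word of level at least $1$ has total weight $\sum_{i=0}^k\omega_i$. The remaining weight is therefore also independent of $\xi$.

(c) For adjacent $u,v$ and $t<k$, let $\mathcal T_t(u,v)$ be the depth-$t$ tree that grows from $v$ away from $u$. We claim that it depends only on $(\pi_t(u),\pi_t(v))$. This is trivial for $t=0$.

The branches of $\mathcal T_{t+1}(u,v)$ are the trees $\mathcal T_t(v,w)$ over neighbors $w\ne u$. By (b), $\pi_{t+1}(v)$ determines the multiset of values $\pi_t(w)$ over all neighbors. Removing one copy of $\pi_t(u)$ completes the induction. The radius-$k$ ball has branches $\mathcal T_{k-1}(v,w)$ over all neighbors, so one more application of (b) proves (c). ∎

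### A.3 Proof of Lemma 3

The star sets form a tree with at most $2^{k+1}$ nodes, in which the parent of $S$ is $S\setminus\{\min S\}$. Two distinct nonadjacent words fall into at least one of two cases:

1. They have different non-star letters in some position.
2. Their star sets are distinct and nonadjacent in this tree.

*The $\ell_2$ norm.* In dimension $O(\log\beta)$, choose unit vectors $e_1,\dots,e_\beta$ with pairwise squared distances at least $1.9$. Put $e_*=0$.

We place the star sets at points $Y(S)\in\mathbb R^{O(k)}$ so that tree edges have length $1$ and all other squared distances are at least $1.9$. Add nodes one at a time, each at a unit displacement $u$ from its parent. By concentration on the sphere, we can choose $u$ with $|\langle u,v\rangle|\le0.05\|v\|$ for every difference $v$ between the parent and another placed node. Since $\|v\|\ge1$, this gives $\|u+v\|^2\ge1.9$.

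Set

$$X(\xi)=\big(Y(S(\xi)),\alpha_0e_{\xi_0},\dots,\alpha_ke_{\xi_k}\big),\qquad \alpha_i^2\in[2.15,2.2].$$

The squared distance is at least $1.9\cdot2.15>4$ in case 1, and at least $1.9+2.15>4$ in case 2. An edge at position $i$ has squared length $1+\alpha_i^2\le3.2<1.8^2$.

Let $L_\ell$ be the intersection of the unit balls centered at $\pm\ell u/2$, for a unit vector $u$. We have $L_\ell\subseteq B(0,1)$ and $L_\ell+B(0,\eta)\subseteq L_{\ell-2\eta}$, so $(1+\eta)L_\ell\subseteq L_{\ell-2\eta}$. As $\alpha_i^2$ ranges over its interval, the overlap volume thus varies continuously by a factor of at least $1.007^d\ge\beta^k$. We can therefore make it proportional to $\omega_i$.

*The $\ell_\infty$ norm.* Take distinct vectors $e_1,\dots,e_\beta\in\{\pm1.5\}^{\lceil\log_2\beta\rceil}$, and put $e_*=0$. Give the tree edges independent uniform increments in $\{\pm1.5\}^{Ck}$, and let $Y(S)$ be their sum along the path from the root.

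A sum of at least two random signs has absolute value at least $2$ with probability at least $1/4$. By a union bound, some choice of increments puts all nonadjacent star sets at distance at least $3$. With $m=\lfloor d/2\rfloor$, set

$$X(\xi)=\Big(Y(S(\xi)),e_{\xi_0},\dots,e_{\xi_k},\sum_{i\in S(\xi)}\alpha_i\mathbf 1_m\Big),\qquad \alpha_i=2-\omega_i^{1/m}\in[0,1].$$

Edges have length $1.5$, and nonadjacent words are at least $3$ apart. The overlap at position $i$ has volume proportional to $(2-\alpha_i)^m=\omega_i$.

For small $c$, both constructions fit in $\mathbb R^{d-1}$. ∎

### A.4 Proof of Theorem 4

Take $k=T$ and $\beta=\lceil(k+1)/\delta\rceil\le\delta^{-3}$. Lemma 3 applies. Use its points in (2), with $D=2$.

Since $H$ is bipartite, no point lies in three unit balls. Up to a null set, each ball is the disjoint union of its overlaps with neighboring balls and a private part. No center lies in an overlap.

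We claim that for each $t\le T$ there are functions $\phi_t$ and $\chi_t$, independent of $s$ and $\theta$, such that:

- $F_t=\phi_t(y,\pi_t(\xi))$ almost everywhere on the private part of an example with word $\xi$ and label $y$;
- $F_t=\chi_t(\pi_t(\xi),\pi_t(\xi'))$ throughout the interior of the overlap of a positive example $\xi$ and a negative example $\xi'$.

The claim is trivial for $t=0$. Suppose it holds for some $t<T$. Overlap volumes are proportional to edge weights. By Lemma 2(b), the law $\nu$ of $F_t$ on the ball of $\xi$ then depends only on $y$ and $\pi_{t+1}(\xi)$.

The next attack density is consequently constant on each part of the ball. Its value depends only on $y$, on $\pi_{t+1}(\xi)$ and, in an overlap, on the neighbor's value of $\pi_t$. All examples have equal mass, so on each part $f_{t+1}$ is the positive share of these densities, or $1/2$ if they vanish. This proves the claim.

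Now let $\xi$ be star-free, and let $z$ be the midpoint between it and its neighbor with star set $\{k\}$. The ball $B(z,0.1)$ lies in the interior of their overlap. There $F_T=\chi_T(\emptyset,\emptyset)$ under both $P^{+1}$ and $P^{-1}$, so $h(z)$ is the same in both cases.

The label of $\xi$ changes with $s$, and $z$ is within $0.9$ of $\xi$. Thus each star-free example is robustly correct for at most one sign. By Lemma 2(a), the two robust accuracies sum to at most $1+\delta$.

For the upper bound, apply Proposition 1 with $\tau=1/2$, $\lambda=\frac12\log(1/\delta)$ and $T=\lceil1000d/\log(1/\delta)\rceil$. The robust error is at most $4\sqrt\delta/\log(1/\delta)+0.0093$, which is below $0.01$ for large $d$. ∎

### A.5 Proof of Lemma 5

We follow the large-girth construction of Margulis [20]. Orient each edge of the multigraph $H$ toward the word with more stars. Name it by its initial word, its position $i$, and its index in $\{1,\dots,\omega_i\}$. Read this name as an integer $n$ with $O(k\log\beta)$ bits.

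The matrix $U=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose freely generate a free group. Hence the conjugates

$$\gamma_n=U^nU^\top U^{-n}=\begin{pmatrix}1+4n&-8n^2\\2&1-4n\end{pmatrix}$$

freely generate a subgroup. A nonempty reduced word of length at most $2k+1$ in these matrices has entries of size $2^{O(k^2\log\beta)}$. It therefore differs from the identity modulo a suitable common $N=2^{O(k^2\log\beta)}$.

Let $H_1$ have vertex set $V(H)\times SL_2(\mathbb Z/N)$. For each edge $n$ from $\xi$ to $\xi'$, join $(\xi,g)$ to $(\xi',g\gamma_n)$. This is a cover of $H$. A cycle gives a reduced word that is trivial modulo $N$, so the girth exceeds $2k+1$.

Describe an edge of $H_1$ by the bit string $u$ that lists its two ends and $n$. This string has a fixed length $m=O(k^2\log\beta)$. A NAND circuit of size $(k\log\beta)^{O(1)}$ can check that $u$ describes an edge and can compute $u^2,\dots,u^{2k}$ in the field $\mathbb F_{2^m}$. Let $p_e$ list the bits of $u$ and the values of all gates.

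Each gate is a quadratic equation, and acceptance is a linear equation. This proves (a). For $2k$ distinct strings, the vectors $(1,u,\dots,u^{2k-1})$ are linearly independent by the Vandermonde determinant. This proves (b). Property (c) holds by construction. ∎

### A.6 Proof of Lemma 6

We use two published facts about polynomials over $\mathbb F_2$.

**Minimum distance [22].** If every polynomial of degree at most $j$ sums to zero over a nonempty set $Z\subseteq\mathbb F_2^n$, then $|Z|\ge2^{j+1}$.

**Optimal testing [16].** There is an absolute constant $c_1\in(0,1]$ with the following property. If $0\le j<n$ and $f:\mathbb F_2^n\to\mathbb F_2$ has relative distance $\eta$ from the polynomials of degree at most $j$, then $f$ has odd sum over a uniformly random affine subspace of dimension $j+1$ with probability at least $c_1\min\{1,2^{j+1}\eta\}$.

*Step 1: the cover.* Choose $r$ with $2J<2^r\le4J$, so that $3\le r<M$. Let $\mathbf m(p)$ be the vector of all monomials of degree at most $r$, including the constant, evaluated at $p\in\mathbb F_2^M$. For a set $Z$, put $\mathbf m(Z)=\sum_{p\in Z}\mathbf m(p)$.

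Form a graph on pairs $(b,z)$, where $b\in V(H_1)$ and $z$ is a binary vector indexed by these monomials. For each edge $e=bb'$, join $(b,z)$ to $(b',z+\mathbf m(p_e))$. Let $H_2$ be one connected component. It covers a component of $H_1$, so it covers $H$ and has girth greater than $2k+1$. Its size satisfies

$$\log_2|V(H_2)|\le M+(M+1)^r,$$

as required.

Identify each edge $e$ of $H_1$ with $p_e$. For an edge set $Z$, let $\partial Z$ be its set of odd-degree vertices. Given $v=(b,z)$ and $w=(b',z')$ in $H_2$, project a walk between them to $H_1$, and let $Z$ be the set of edges used an odd number of times. Then

$$\mathbf m(Z)=z+z',\qquad \partial Z=\{b\}\triangle\{b'\}.\tag{3}$$

*Step 2: the vectors.* Let $A$ be the common zero set of $r$ independent uniform affine functions on $\mathbb F_2^M$. Its indicator has degree at most $r$, so $\mathbf 1_A(p)=c_A\cdot\mathbf m(p)$ for a coefficient vector $c_A$. Define

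$$\psi(b,z)=(-1)^{c_A\cdot z},$$

viewed as a unit vector in $L^2$ of this randomness. By (3),

$$\langle\psi(v),\psi(w)\rangle=\mathbb E(-1)^{|Z\cap A|}.\tag{4}$$

A path of length $t\le2k$ projects to $t$ distinct edges of $H_1$, by the girth bound. These edges are affinely independent, so they belong to $A$ independently, each with probability $2^{-r}$. This proves (a) with $\varrho=1-2^{1-r}$.

*Step 3: short representations are paths.* Define

$$\|Z\|=\min\big\{|Z'|:Z'\subseteq\mathbb F_2^M,\ \mathbf m(Z')=\mathbf m(Z)\big\}.$$

We show that $\|Z\|\le J$ implies that $v$ and $w$ are at graph distance at most $J$. Let $Z'$ attain the minimum.

First, $Z'$ consists of edges. Let $Q$ be one of the polynomials in Lemma 5(a). For every polynomial $g$ of degree at most $r-2$,

$$\sum_{p\in Z'}Q(p)g(p)=\sum_{p\in Z}Q(p)g(p)=0.$$

The set $Z'\cap\{Q=1\}$ has at most $J<2^{r-1}$ elements, so it is empty by the minimum distance fact. Since this holds for every $Q$, each point of $Z'$ encodes an edge.

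Second, $\partial Z'=\partial Z$. Let $g$ be a polynomial of degree at most $r$ on vertex names. By Lemma 5(c), the sum of $g$ over the two ends of $e$ is a polynomial of degree at most $r$ in $p_e$. Hence $g$ has the same sum over $\partial Z$ and $\partial Z'$. Their symmetric difference has at most $2J+2<2^{r+1}$ elements, so it is empty.

Finally, $Z'$ contains no cycle, since $J\le k$. A forest with boundary $\{b\}\triangle\{b'\}$ is a path from $b$ to $b'$, which is empty when $b=b'$. Its lift from $(b,z)$ ends at $(b',z+\mathbf m(Z'))=w$. This proves the implication.

*Step 4: distant vertices are separated.* The orthogonal complement of the polynomials of degree at most $r$ consists of those of degree at most $M-r-1$ [22]. Thus $\|Z\|$ is the Hamming distance from $\mathbf 1_Z$ to the latter space.

With probability at least $1-2^{r-M}\ge1/2$, the linear parts of the functions defining $A$ are independent. Conditional on this event, $A$ is a uniform affine subspace of dimension $M-r$. Optimal testing with $j=M-r-1$ gives

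$$\Pr\big(|Z\cap A|\text{ is odd}\big)\ge\frac{c_1}{2}\min\{1,2^{-r}\|Z\|\}.$$

If $v$ and $w$ are at graph distance greater than $J$, Step 3 gives $\|Z\|>J$. By (4),

$$1-\langle\psi(v),\psi(w)\rangle\ge c_1J2^{-r}=\frac{c_1}{2}J(1-\varrho).$$

This is (b), with $c_0=c_1/2$. ∎

### A.7 Proof of Theorem 7

Take $J=\lceil400R^2/c_0\rceil$, $k=JT$ and $\beta=(k+1)d$, and apply Lemma 6. If the constant $C$ in the hypothesis is large enough, then $d$ is large and

$$\log|V(H_2)|\le(RT\log d)^{O(\log R)}\le\sqrt d.$$

*Step 1: a random dataset.* Put $\sigma=1/(2\sqrt d)$ for $\ell_2$, and $\sigma=1/(4\sqrt{\log d})$ for $\ell_\infty$. Let the $d-1$ coordinates of $X$ be independent centered Gaussian processes on $V(H_2)$ with covariance

$$\frac{\sigma^2}{2(1-\varrho)}\langle\psi(v),\psi(w)\rangle.$$

Choose an independent uniform sign $s$, and form $P^s$ by (2) with $D=2R$. The points are almost surely distinct, so $P^s$ is $1/d$-skewed. Let $G_{\rm maj}$ and $G_{\rm min}$ consist of the examples with star sets $\emptyset$ and $\{k\}$.

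Along an edge, each coordinate increment has standard deviation $\sigma$. Gaussian tail bounds show that the edge is longer than $0.9$ with probability at most $d^{-3}$.

For vertices at graph distance greater than $J$, the standard deviation is at least $20R\sigma$. Such a pair lies within distance $3R$ with probability at most $\exp(-d^{0.8})$:

- For $\ell_2$, the event requires $\chi^2_{d-1}\le0.09d$, which has probability $e^{-\Omega(d)}$.
- For $\ell_\infty$, each coordinate independently exceeds $3R$ in absolute value with probability at least $\Pr(|\mathcal N(0,1)|>0.6\sqrt{\log d})\ge d^{-0.19}$.

Call $X$ *good* if all pairs at graph distance greater than $J$ are more than $3R$ apart, and at most a $1/d$ fraction of the edges between the two groups are longer than $0.9$. A union bound and Markov's inequality show that $X$ is good with probability at least $1-2d^{-2}$.

*Step 2: robustness forces a gap.* Each majority example has one neighbor in $G_{\rm min}$, and each example in $G_{\rm min}$ has $\beta$ majority neighbors. A uniform edge between the groups therefore has a uniform endpoint in each group. If this edge has length at most $0.9$ and its majority endpoint is robustly correct, its minority endpoint is misclassified. For good $X$, every classifier $h$ thus satisfies

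$$\mathrm{Rob}_{0.9}(h)\le\mathrm{Acc}_{G_{\rm maj}}(h)+\frac1d,\qquad \mathrm{Rob}_{0.9}(h)\le1-\mathrm{Acc}_{G_{\rm min}}(h)+\frac2d.\tag{5}$$

Since $\mathrm{Rob}_1(h^*)\ge\mathrm{Rob}_1(a)\ge1-1/d$, part (a) follows for every good $X$.

*Step 3: the proxy sees only a tree.* Let $x$ be a support point. On $B(x,R)$, the model $f_t$ depends only on $P_t$ within $B(x,2R)$. This mass comes from examples $x'$ within $3R$ of $x$, whose attacks depend only on their own coordinates and labels and on $F_{t-1}$ within $B(x',R)$.

By induction, $h(x)$ is determined by the labeled examples reachable from $x$ in at most $T$ jumps of length at most $3R$. The two copies in (2) are $4R$ apart. For good $X$, all these examples therefore lie in the same copy as $x$, within graph distance $JT=k$.

For any $X$, define $\tilde h(x)$ by running the proxy on just this radius-$k$ ball. Each example keeps its original mass, which is deterministic, and the missing mass is placed out of reach. Then $\tilde h(x)=h(x)$ whenever $X$ is good.

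*Step 4: the groups are indistinguishable.* Fix one example from each group in the same copy. By Lemma 2(c), their radius-$k$ balls are isomorphic rooted trees. By Lemma 6(a), the isomorphism preserves all covariances. The two rooted point clouds therefore have the same law.

In both trees, labels alternate along edges, and the root label is uniform and independent of $X$. Hence $\tilde h$ is equally likely to be correct at the two roots. The variable

$$\Gamma=\mathrm{Acc}_{G_{\rm maj}}(\tilde h)-\mathrm{Acc}_{G_{\rm min}}(\tilde h)\in[-1,1]$$

consequently has mean zero, and

$$\mathbb E[\Gamma\mid X\text{ good}]\le\frac{2d^{-2}}{1-2d^{-2}}\le\frac1{2d}.\tag{6}$$

Choose a good $X$ and a sign $s$ with $\Gamma\le1/d$. This gives the second inequality in (b). Adding the two inequalities in (5) gives the first. ∎

### A.8 Proof of Corollary 8

For large $d$, the stated guarantee contradicts the conclusion of Theorem 7. Hence $(RT\log d)^{C\log R}>d$, and solving for $T$ proves (a).

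A rule as in (b) is a one-stage proxy of reach $\max\{R,2\}$ whose attack leaves the data unchanged. The hypothesis of Theorem 7 holds for $T=1$ and $2\le R\le\exp(c\sqrt{\log d})$ when $c$ is small and $d$ is large. This proves (b). ∎

### A.9 Proof of Corollary 9

Let the family have $K$ members. Replace the two copies in (2) by $m$ copies, at first coordinates $4R,8R,\dots,4Rm$. Give each copy an independent uniform sign and an independent embedding conditioned to be good. Predicting the majority label of the nearest copy, as measured in the first coordinate, shows that $\delta^*\le1/d$. The inequalities (5) still hold.

For a fixed proxy, the accuracy gaps on the copies are independent by Step 3 of Appendix A.7. They lie in $[-1,1]$, and the argument for (6) bounds each mean by $1/(2d)$. By Hoeffding's inequality, their average exceeds $1/d$ with probability at most $\exp(-m/(8d^2))$.

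Take $m>8d^2\log K$. A union bound gives one distribution on which every gap is at most $1/d$, and (5) finishes the proof. ∎

### A.10 Proof of Proposition 10

Let $L$ be the positive definite tridiagonal matrix with

$$v^\top Lv=v_1^2+\sum_{i<d}(v_i-v_{i+1})^2.$$

Then $L\mathbf 1=e_1$, where $e_i$ now denotes the $i$-th coordinate vector. Take $\mu=2\cdot\mathbf 1/\sqrt d$ and $\Sigma=\sigma^2L^{-1}$. Since $\|\mu\|_2=2$, the classifier $\operatorname{sign}(\mu^\top x)$ shows that $\delta^*\le1/d$ for small $\sigma$.

Writing $\Phi$ for the standard normal distribution function, $w_t$ maximizes

$$\mathbb E_\Delta\,\Phi\!\left(\frac{(\mu-\Delta)^\top w}{\sqrt{w^\top\Sigma w}}\right).$$

As in [1, Lemma 5], stationarity gives $\mu-\bar\Delta=\eta\Sigma w_t$ for a weighted average $\bar\Delta$ of the shifts and a scalar $\eta$. We have $\eta\ne0$, because $\|\bar\Delta\|_2\le1<\|\mu\|_2$. Thus $w_t$ is a multiple of $L(\mu-\bar\Delta)$.

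Since $L$ is tridiagonal, induction gives $w_t\in\operatorname{span}(e_1,\dots,e_t)$. For $t\le d/5$,

$$\frac{w_t^\top\mu}{\|w_t\|_2}\le2\sqrt{t/d}<0.9.$$

The robust accuracy $\Phi\big((w_t^\top\mu-0.9\|w_t\|_2)/\sqrt{w_t^\top\Sigma w_t}\big)$ is therefore at most $1/2$. ∎
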